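# Sharp Stochastic Sequential Covering for Independent and Markov Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Heidari, Grama and Szpankowski showed that a class of VC-dimension $d$ has a stochastic sequential cover of log-size $O(d\log^2T)$ under unknown i.i.d. features. Wu and Szpankowski recently reduced this to $(7+o(1))\,d\log T$. We improve on this in two directions.

First, we allow the features to come from an unknown hidden Markov chain with mixing time $\tau$. The worst case log-size at failure probability $\delta$ is then
$$\Theta\big(\min\{T,\ \tau d\log(2+T/(\tau d))+\tau\log(1/\delta)\}\big).$$

Second, we study the leading constant for i.i.d. features. Let $\gamma=c\log2=2.988\ldots$, where $c=4.311\ldots$ is the height constant of random binary search trees. The optimal coefficient of $d\log(T/d)$ is exactly $\gamma$ for VC-dimension one, and for majority-closed classes of every dimension. For general classes it lies between $\gamma$ and $2\gamma$. It is exactly $1$ when the distribution is known. All of these results have counterparts for the expected worst case regret under logarithmic loss.

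**Keywords:** online learning, stochastic sequential covering, minimax regret, Markov chains, binary search trees

## 1. Introduction

In online prediction a learner sees features $x_1,\dots,x_T$ one at a time and predicts each label before it is revealed. Its loss is compared with that of the best member of a class $\mathcal H\subset\{0,1\}^{\mathcal X}$. We consider adversarial labels and random features whose law is hidden from the learner.

Wu et al. (2022) reduced this problem to finding a small *stochastic sequential cover*. This is a family of functions of the observed prefix which, with high probability, reproduces the labels of all $h\in\mathcal H$ at once. Their main theorem gives log-size $O(d\log^2T+\log T\log(1/\delta))$ for VC-dimension $d$ and i.i.d. features. The best published bound that we know, due to Wu and Szpankowski (2026), is
$$7d(1+\log T)+\log(3/\delta).$$
Their lower bound is $d\log(T/d)$, obtained by counting labelings.

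Two questions remain. The first is whether exchangeability, on which both proofs rely, can be dropped. For a Markov chain with mixing time $\tau$, the usual reduction splits the sample into about $\tau\log T$ nearly independent subsequences. This gives $O(\tau d\log^2T)$, so the second logarithm returns. The second question is the degree of the polynomial: the known bounds place the size of the cover between $T^d$ and $T^{7d}$.

**Summary of results.** We settle the first question up to absolute constants.

**Theorems 2 and 4 (Informally).** *Suppose the features are an unknown function of an unknown Markov chain with mixing time at most $\tau$. For $\delta\le1/160$, the largest log covering number among classes of VC-dimension $d$ is*
$$\Theta\Big(\min\Big\{T,\ \tau d\log\Big(2+\frac{T}{\tau d}\Big)+\tau\log\frac1\delta\Big\}\Big).$$

The chain need not be reversible or stationary, and its state space may be infinite. The proof controls the cost at the unobserved regeneration times by a backward argument. A forward supermartingale then charges all other rounds to those times.

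For the second question, let $c=4.311\ldots$ be the root larger than $2$ of $c\log(2e/c)=1$, and put
$$\gamma=c\log2=2.988\ldots$$

**Theorems 1 and 3 (Informally).** *For unknown i.i.d. features, every class of VC-dimension $d$ has a cover of size $\lceil(eT/d)^{2\gamma d}/\delta^2\rceil$. If $d=1$, or if the class is closed under majority votes of three members, then size $\lceil(eT/d)^{\gamma d}/\delta\rceil$ suffices. For every $d$, some majority-closed class requires size $(T/d)^{(\gamma-o(1))d}$.*

In dimension one, the exponent was known to lie in $[1,7]$, and we show that it equals $\gamma$. For unrestricted classes with $d\ge2$ we do not obtain the exact constant. There we narrow the ratio of the upper and lower bounds from $7$ to $2$.

**Theorem 5 (Informally).** *If the i.i.d. law is known, the worst case covering number is $(T/d)^{(1+o(1))d}$.*

Wu et al. (2022, Appendix G) asked whether the distribution blind and non-blind settings differ. By Wu and Szpankowski (2026), their worst case regrets have the same order in $T$. Theorems 3 and 5 show that the leading constants differ by a factor of at least $\gamma$.

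**Related work.** Prediction with i.i.d. features and adversarial labels was studied by Lazaric and Munos (2009). For logarithmic loss with VC classes, see Bhatt and Kim (2021) and, with a known reference distribution, Bhatt et al. (2023). Wu, Grama and Szpankowski (2023) treat dependent features with a bounded number of conditional marginals. A general Markov chain does not have this property.

Our upper bounds build directly on Wu and Szpankowski (2026). The cube weights, their telescoping, and the conversion to a cover by arithmetic coding are theirs. Reverse exposure of the sample appears there and in Wu et al. (2022). We add a parameter to the weights, change the splitting rule, and prove a sharp inequality for the resulting cost. The random set in that inequality is modeled on the probabilistic proof of the Caro–Wei bound.

For Markov features we use the splitting construction of Athreya and Ney (1978) and Nummelin (1978). Forward and reverse martingales were combined for i.i.d. PAC bounds by Aden-Ali et al. (2023). Our i.i.d. lower bound uses a Ramsey reduction to comparisons, as in Moran et al. (1985) and Alon et al. (2019), together with the theorem of Devroye (1986).

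## 2. Problem Formulation

Logarithms are natural unless a base is shown, and $d,\tau,T$ are positive integers. The feature space $\mathcal X$ is standard Borel, and $\mathcal H\subset\{0,1\}^{\mathcal X}$ is nonempty. Given features $x^T$ and $S\subset[T]$, write
$$V_S=\{(h(x_i))_{i\in S}:h\in\mathcal H\},\qquad V_t=V_{[t]}.$$
We assume that the events $\{v\in V_S\}$ are measurable.

**Definition 1** (Wu et al., 2022)**.** A family $\mathcal G$ of functions $\mathcal X^*\to\{0,1\}$ *covers* $\mathcal H$ on $x^T$ if every $v\in V_T$ equals $(g(x^t))_{t\le T}$ for some $g\in\mathcal G$. Let $\mathcal P$ be a set of laws on $\mathcal X^T$ and let $\delta\in(0,1)$. We denote by $N_T(\mathcal H,\mathcal P,\delta)$ the least size of a family that covers $\mathcal H$ with probability at least $1-\delta$ under every law in $\mathcal P$.

We write $\mathcal I$ for the i.i.d. laws and $\mathcal E$ for the exchangeable laws. We write $\mathcal M_\tau$ for the laws of $(f(Z_1),\dots,f(Z_T))$, where $f$ is measurable and $Z$ is a time-homogeneous Markov chain on a standard Borel space. The initial law is arbitrary, and the kernel $P$ has a stationary law $\pi$ with
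$$\sup_z\|P^\tau(z,\cdot)-\pi\|_{\rm TV}\le\tfrac14 .$$
Thus $\mathcal I\subset\mathcal M_1\subset\mathcal M_2\subset\cdots$. Hidden Markov models with random emissions are included, since the emission noise can be added to the state.

A *predictor* $q$ specifies probabilities $q(y_t\mid x^t,y^{t-1})$. We write $q(y^t)$ for their product up to time $t$, and set
$$\Lambda(q)=\max_{v\in V_T}1/q(v).$$
Under logarithmic loss, labelings outside $V_T$ give every expert infinite loss and are disregarded. The expected worst case regret is therefore
$$\tilde r_T(\mathcal H,\mathcal P)=\inf_q\sup_{\mu\in\mathcal P}\mathbb E_\mu\log\Lambda(q).$$

**Lemma 1.** *Let $\lambda>0$. If some predictor satisfies $\mathbb E_\mu\Lambda^\lambda\le A^\lambda$ for all $\mu\in\mathcal P$, then*
$$N_T(\mathcal H,\mathcal P,\delta)\le\lceil A\delta^{-1/\lambda}\rceil,\qquad \tilde r_T(\mathcal H,\mathcal P)\le\log A.$$
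*Conversely, one always has $\tilde r_T(\mathcal H,\mathcal P)\ge\delta\log(N_T(\mathcal H,\mathcal P,\delta)/2)$.*

*Proof.* Split $[0,1)$ recursively into half-open intervals, giving $y^t$ an interval of length $q(y^t)$. The partition at level $t$ depends only on $x^t$. Each point of $[0,1)$ defines a sequential function by following the intervals that contain it. An interval of length at least $1/M$ contains a multiple of $1/M$. So the $M$ points $k/M$ give a cover whenever $\Lambda\le M$. The two upper bounds now follow from the inequalities of Markov and Jensen.

For the converse, suppose $\sup_\mu\mathbb E_\mu\log\Lambda\le R$ with $R>0$. Then $\Pr[\Lambda>e^{R/\delta}]\le\delta$, so $N_T\le2e^{R/\delta}$. ∎

One can also run the Aggregating Algorithm (Cesa-Bianchi and Lugosi, 2006, Chapter 3) on the functions indexed by $[0,1)$, with the uniform prior. For an $\eta$-mixable loss its regret is at most $\eta^{-1}\log\Lambda$. All our regret upper bounds therefore extend to such losses, with a factor $1/\eta$.

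## 3. Upper Bounds via Weighted Cubes

Fix $\theta>0$. For $v\in V_S$, let $K_S(v)$ consist of the sets $J\subset S$ such that every labeling agreeing with $v$ outside $J$ belongs to $V_S$. This family contains $\emptyset$ and is closed under subsets. Its members are shattered, so their size is at most $\mathsf{VC}(\mathcal H)$. Put
$$W_S(v)=\sum_{J\in K_S(v)}\theta^{|J|}.$$

Say that $i$ is *addable* to $J$ if $i\notin J$ and $J\cup\{i\}\in K_S(v)$. Draw $J\in K_S(v)$ with probability $\theta^{|J|}/W_S(v)$, and let $\phi_i$ be the probability that $i$ is addable. The bijection $J\mapsto J\cup\{i\}$ gives $\Pr[i\in J]=\theta\phi_i$. Hence
$$\phi_i\le\frac1{1+\theta},\qquad \theta\sum_{i\in S}\phi_i\le\mathsf{VC}(\mathcal H).\tag{1}$$
Define the *cost* of coordinate $i$ as
$$\rho_{S,i}(v)=\frac1{1-(\theta+\frac12)\phi_i}\in[1,\,2+2\theta].$$
Labelings are restricted to $S$ where necessary, and we abbreviate $\rho_t(v)=\rho_{[t],t}(v)$.

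Given a realizable history, the predictor $q_\theta$ assigns to its extensions $v\in V_t$ probabilities proportional to $W_{[t]}(v)/\rho_t(v)$. After any other history it predicts $1/2$.

**Lemma 2.** *For all features and all $v\in V_T$, we have $1/q_\theta(v)\le\prod_{t\le T}\rho_t(v)$.*

*Proof.* We claim that for each $u\in V_{t-1}$,
$$\sum_{v\in V_t\text{ extending }u}\frac{W_{[t]}(v)}{\rho_t(v)}\le W_{[t-1]}(u).\tag{2}$$
If $u$ has one extension $v$, then no member of $K_{[t]}(v)$ contains $t$. So $\rho_t(v)=1$ and $K_{[t]}(v)\subset K_{[t-1]}(u)$, which gives (2).

Suppose there are two extensions $v_0,v_1$. Let $A_b$ consist of the members of $K_{[t]}(v_b)$ that avoid $t$, and write $w(A)=\sum_{J\in A}\theta^{|J|}$. At either extension, $t$ is addable to $J$ exactly when $J\in A_0\cap A_1$. Therefore
$$W_{[t]}(v_b)=w(A_b)+\theta\, w(A_0\cap A_1),\qquad 
\frac{W_{[t]}(v_b)}{\rho_t(v_b)}=w(A_b)-\tfrac12w(A_0\cap A_1).$$
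The left side of (2) is thus $w(A_0\cup A_1)$. Since $A_0\cup A_1\subset K_{[t-1]}(u)$, the claim follows.

By (2), the probability assigned in round $t$ is at least $W_{[t]}(v)/(\rho_t(v)W_{[t-1]}(v))$. Multiply over $t$ and use $W_\emptyset=1\le W_{[T]}(v)$. ∎

We say that the costs have *budget $\kappa$ at exponent $\lambda$* if, for all features, all $S$ and all $v\in V_S$,
$$\sum_{i\in S}\big(\rho_{S,i}(v)^\lambda-1\big)\le\kappa.$$
We need reverse exposure in a form that applies to blocks.

**Lemma 3.** *Suppose the costs have budget $\kappa>0$ at exponent $\lambda>0$. Fix the features, a labeling $v\in V_T$, and disjoint index sets $S_0,B_1,\dots,B_b$, with one marked index in each $B_j$. For a uniform permutation $\sigma$ of $[b]$, let $S_j=S_0\cup B_{\sigma(1)}\cup\dots\cup B_{\sigma(j)}$, and let $i_j$ be the marked index of $B_{\sigma(j)}$. Then*
$$\mathbb E_\sigma\prod_{j=1}^b\rho_{S_j,i_j}(v)^\lambda\le\big(e(1+b/\kappa)\big)^\kappa .$$

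*Proof.* Condition on $\sigma(j+1),\dots,\sigma(b)$. This fixes $S_j$ and all factors after the $j$th, while $i_j$ is uniform on $j$ elements of $S_j$. All costs are at least $1$, so the $j$th factor has conditional mean at most $1+\kappa/j$. Integrating out $j=1,2,\dots,b$ in turn gives the bound $\prod_{j\le b}(1+\kappa/j)$. Its logarithm is at most
$$\int_0^b\log(1+\kappa/t)\,dt\le\kappa+\kappa\log(1+b/\kappa).\qquad∎$$

### 3.1 The Leading Constant for Exchangeable Features

The sharp bound is stated in terms of a variant of the Star number.

**Definition 2.** $\mathsf{Star}_2(\mathcal H)$ is the largest $k$ for which there are $k$ points and a labeling $v$ of them such that $\mathcal H$ realizes every labeling within Hamming distance two of $v$.

With distance one in place of two, this is the Star number. Hence $\mathsf{VC}\le\mathsf{Star}_2\le\mathsf{Star}$.

**Example 1.** If $\mathsf{VC}(\mathcal H)=1$, then $\mathsf{Star}_2(\mathcal H)=1$, because any two of the points in Definition 2 are shattered.

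If $\mathcal H$ is closed under pointwise majority of three members, then $\mathsf{Star}_2(\mathcal H)=\mathsf{VC}(\mathcal H)$. Indeed, let a set $A$ contain distinct points $a_1,a_2,a_3$. The flip of $v$ on $A$ is the majority of its flips on the three sets $A\setminus\{a_i\}$. By induction on $|A|$, all flips are realized.

**Theorem 1.** *Let $T\ge2d$.*

*(a) If $\mathsf{VC}(\mathcal H)\le d$, then*
$$N_T(\mathcal H,\mathcal E,\delta)\le\lceil(eT/d)^{2\gamma d}/\delta^2\rceil,\qquad\tilde r_T(\mathcal H,\mathcal E)\le2\gamma d\log(eT/d).$$

*(b) If $\mathsf{Star}_2(\mathcal H)\le d$, then*
$$N_T(\mathcal H,\mathcal E,\delta)\le\lceil(eT/d)^{\gamma d}/\delta\rceil,\qquad\tilde r_T(\mathcal H,\mathcal E)\le\gamma d\log(eT/d).$$

To see what budget to aim for, consider $d$ separate thresholds. A typical labeling has $2d$ coordinates that can be flipped, and an even split costs a factor $2$ at each of them. This suggests the budget $2d(2^\lambda-1)$. The next lemma shows that a suitable $\theta$ achieves it whenever $\mathsf{Star}_2\le d$, however many coordinates can be flipped.

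**Lemma 4.** *(a) If $\mathsf{VC}(\mathcal H)\le d$ and $\theta=1$, the costs have budget $2d(4^\lambda-1)$ at every exponent $\lambda>0$.*

*(b) Let $\mathsf{Star}_2(\mathcal H)\le d$ and $\lambda\ge1$. Put $s=(1-2^{-\lambda})/\lambda\in(0,1)$, and choose $\theta$ with $\theta/(\theta+\frac12)=s$. Then the costs have budget $2d(2^\lambda-1)$ at exponent $\lambda$.*

*Proof.* (a) On $[0,\frac12]$, convexity gives $(1-\frac32\phi)^{-\lambda}-1\le2\phi(4^\lambda-1)$. Sum over $i$ and use (1).

(b) Fix $S$ and $v$. We first strengthen the second inequality of (1) to
$$\sum_{i\in S}\frac{\theta\phi_i}{1-\phi_i}\le d.\tag{3}$$
Let $J_1,J_2,\dots$ be independent copies of the random set $J$. Let $k(i)$ be the first $k$ for which $i$ is not addable to $J_k$. It is almost surely finite by (1). Define $I=\{i:i\in J_{k(i)}\}$. Then
$$\Pr[i\in I]=\sum_{k\ge1}\phi_i^{k-1}\,\theta\phi_i=\frac{\theta\phi_i}{1-\phi_i}.$$

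Take $i,j\in I$ with $k(i)\le k(j)$. If $k(i)=k(j)$, both lie in $J_{k(i)}$. Otherwise $j$ is addable to $J_{k(i)}$, which contains $i$. In both cases $\{i,j\}\in K_S(v)$. So every flip of at most two labels in $I$ is realizable, and $|I|\le d$. Taking expectations proves (3).

It remains to compare each cost with the corresponding term of (3). The function
$$\psi(u)=\frac1{(1+1/u)^\lambda-1}$$
is convex on $(0,\infty)$. To see this, write $1+1/u=e^{2a}$, so that $\psi'(u)=\lambda(\sinh a/\sinh\lambda a)^2$. This is nonincreasing in $a$, because $\lambda\ge1$ and $x\coth x$ is increasing. It is therefore nondecreasing in $u$. Direct computation gives $\psi(1)=1/(2^\lambda-1)$ and $s\psi'(1)=\psi(1)/2$.

Coordinates with $\phi_i=0$ have cost $1$. For the others, put $D_i=(1-\phi_i)/(\theta\phi_i)\ge1$ and $u_i=1+s(D_i-2)>0$. Substituting $\phi_i=1/(1+\theta D_i)$ gives $\rho_{S,i}(v)=1+1/u_i$. The tangent line of $\psi$ at $1$ gives $\psi(u_i)\ge\psi(1)D_i/2$. Hence
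$$\rho_{S,i}(v)^\lambda-1=\frac1{\psi(u_i)}\le\frac{2(2^\lambda-1)}{D_i}.$$
Now sum over $i$ and apply (3). ∎

*Proof of Theorem 1.* Let $\lambda_*=\log_2(c/2)$, which exceeds $1$. The equation defining $c$ reads $c-1=c\log(c/2)$, so $(c-1)/\lambda_*=\gamma$.

Apply Lemma 4 with $\lambda=\lambda_*/2$ in case (a) and $\lambda=\lambda_*$ in case (b). In both cases the budget is $\kappa=(c-2)d\ge2d$, and so $1+T/\kappa\le T/d$.

By exchangeability it suffices to consider fixed features in uniformly random order. By Sauer's lemma they have at most $(eT/d)^d$ realizable labelings. Apply Lemma 2 to each labeling, followed by Lemma 3 with singleton blocks. This gives
$$\mathbb E\Lambda^\lambda\le\mathbb E\sum_{v\in V_T}q_\theta(v)^{-\lambda}\le(eT/d)^{d+\kappa}=(eT/d)^{(c-1)d}.$$
Lemma 1 completes the proof. ∎

### 3.2 Stochastic Cover for Markov Features

**Theorem 2.** *There is an absolute constant $C$ such that every class with $\mathsf{VC}(\mathcal H)\le d$ satisfies*
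$$\log N_T(\mathcal H,\mathcal M_\tau,\delta)\le C\min\Big\{T,\ \tau d\log\Big(2+\frac T{\tau d}\Big)+\tau\log\frac1\delta\Big\},$$
$$\tilde r_T(\mathcal H,\mathcal M_\tau)\le C\min\Big\{T,\ \tau d\log\Big(2+\frac T{\tau d}\Big)\Big\}.$$

We split time into only $10\tau$ subsequences. These are not close to independent, but each regenerates frequently. The following minorization is of a familiar kind (compare Aldous et al., 1997), and we prove it in Appendix A.

**Lemma 5.** *If $\sup_z\|P^\tau(z,\cdot)-\pi\|_{\rm TV}\le1/4$, then there are a probability measure $\nu$ and a kernel $R$ with*
$$P^{10\tau}(z,\cdot)=\tfrac{31}{32}\nu+\tfrac1{32}R(z,\cdot)\qquad\text{for all }z.$$

The blocks between regenerations are exchangeable, so Lemma 3 controls the cost of the last point of each block. It gives no control of interior points. However, the cost of a round is determined before the coin that decides whether the round ends a block. So the interior costs cannot be much larger than the costs at block ends. We need this for a labeling chosen in hindsight, and we obtain it by averaging over labelings with the predictor's own probabilities.

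**Lemma 6.** *Let $x_t=f(Z_t)$ for $t\le n$, where $Z$ has kernel $\frac{31}{32}\nu+\frac1{32}R$ and any initial law. If $\mathsf{VC}(\mathcal H)\le d$, then at horizon $n$,*
$$\mathbb E\,\Lambda(q_1)^{1/6}\le C_n^{5/6},\qquad C_n=2\big(e(1+n/d)\big)^{3d}.$$

*Proof.* Generate the chain using independent coins $\xi_1,\dots,\xi_n$ with $\Pr[\xi_t=1]=31/32$. If $\xi_t=1$, draw $Z_{t+1}$ from $\nu$. Otherwise draw it from $R(Z_t,\cdot)$. Since $\theta=1$, all costs lie in $[1,4]$. Define
$$A(v)=\prod_{t:\,\xi_t=1}\rho_t(v),\qquad B(v)=\prod_{t:\,\xi_t=0}\rho_t(v),\qquad Y=\sum_{v\in V_n}A(v)^{1/2}.$$

*Backward step.* We show that $\mathbb EY\le C_n$. Sauer's lemma gives $|V_n|\le(e(1+n/d))^d$. If no coin equals $1$, then $Y=|V_n|\le C_n$.

Otherwise let $t_0<\dots<t_b$ be the times with $\xi_t=1$. Condition on $b,t_0,t_b$ and on the features in $[1,t_0]$ and $(t_b,n]$. We claim that the $b$ feature strings on the intervals $(t_{j-1},t_j]$ are exchangeable. All coin sequences with the given $b,t_0,t_b$ have the same probability, so the lengths are exchangeable. Given the coins, the strings are independent of one another and of the two end pieces. The law of each string depends only on its length, and the laws of the end pieces depend only on $t_0$ and $t_b$. This proves the claim.

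We may therefore fix the strings and put them in uniformly random order. This only reindexes the labelings in $V_n$. By Lemma 4(a), the budget at exponent $1/2$ is $2d$. Apply Lemma 3 to each labeling, with $S_0=[t_0]$ and the last index of each block marked. The remaining factor $\rho_{t_0}^{1/2}$ is at most $2$. Each labeling thus contributes at most $2(e(1+n/d))^{2d}$ in expectation, and $\mathbb EY\le C_n$ follows.

*Forward step.* Let $e_t(v)=\rho_t(v)^2$ if $\xi_t=0$, and $e_t(v)=\rho_t(v)^{-1/2}$ if $\xi_t=1$. Put
$$M_t=\sum_{v\in V_t}q_1(v)\prod_{k\le t}e_k(v),\qquad M_0=1.$$
Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$ and $\xi_1,\dots,\xi_{t-1}$. It determines everything in $M_t$ except $\xi_t$, which is independent of it. Moreover,
$$\tfrac1{32}\rho^2+\tfrac{31}{32}\rho^{-1/2}\le1\qquad\text{for }1\le\rho\le4,$$
since the left side is convex with endpoint values $1$ and $63/64$. It follows that
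$$\mathbb E[M_t\mid\mathcal F_t]\le\sum_{v\in V_t}q_1(v)\prod_{k<t}e_k(v)=M_{t-1}.$$
The equality holds because $e_k(v)$ depends on $v$ only through its first $k$ labels, and the conditional probabilities of the extensions of a history sum to one. Hence $\mathbb EM_n\le1$.

*Combining the steps.* Lemma 2 gives $B(v)\ge1/(q_1(v)A(v))$. So for every $v\in V_n$,
$$M_n\ge q_1(v)B(v)^2A(v)^{-1/2}\ge\frac1{q_1(v)A(v)^{5/2}}.$$
Thus $\Lambda\le M_nY^5$. By Hölder's inequality,
$$\mathbb E\Lambda^{1/6}\le(\mathbb EM_n)^{1/6}(\mathbb EY)^{5/6}\le C_n^{5/6}.\qquad∎$$

*Proof of Theorem 2.* Let $m=10\tau$ and $n=\lceil T/m\rceil$. Run a separate copy of $q_1$ on each residue class of rounds modulo $m$. By Lemma 5, Lemma 6 applies to each class.

Let $\Lambda_k$ be the value of $\Lambda$ on class $k$, with $\Lambda_k=1$ if the class is empty. The combined predictor has $\Lambda\le\prod_k\Lambda_k$. Hölder's inequality, which needs no independence between the classes, gives
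$$\mathbb E\Lambda^{1/(6m)}\le\prod_{k=1}^m\big(\mathbb E\Lambda_k^{1/6}\big)^{1/m}\le C_n^{5/6}.$$
By Lemma 1,
$$\tilde r_T\le5m\log C_n,\qquad \log N_T\le5m\log C_n+6m\log(1/\delta)+\log2.$$
Finally, $1+n/d\le2+T/(\tau d)$. The bounds of order $T$ come from always predicting $1/2$. ∎

**Remark 1.** This predictor is given neither $d$ nor $T$. A Bayesian mixture over $\tau$ with weights $1/(\tau(\tau+1))$ adds at most $2\log(\tau+1)$ to $\log\Lambda$. So a single predictor attains the logarithmic regret bound for all mixing times at once.

## 4. Lower Bounds

Both lower bounds use the class $\mathcal T_d$ of $d$ separate thresholds. Its domain is $[d]\times[0,1]$, and its members are
$$h_a(j,x)=1\{x\le a_j\},\qquad a\in[0,1]^d.$$
We call $j$ the *copy* of the point $(j,x)$. This class has VC-dimension $d$ and is closed under majority, so Theorem 1(b) applies to it.

We use the following theorem of Devroye (1986). Start from a single leaf, and $n$ times give two children to a uniformly chosen leaf. The result is a random binary search tree, and its height divided by $\log n$ converges to $c$ in probability.

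**Theorem 3.** *Fix $\delta\in(0,1)$. As $T/d\to\infty$, both $\log N_T(\mathcal T_d,\mathcal I,\delta)$ and $\tilde r_T(\mathcal T_d,\mathcal I)$ equal*
$$(\gamma+o(1))\,d\log(T/d).$$

*Proof.* The upper bounds follow from Theorem 1(b). For the lower bound, let $\mathcal G$ be a finite cover for $\mathcal I$ with failure probability $\delta$.

*Reduction to comparisons.* Take an infinite increasing sequence in $(0,1)$. Color each of its $T$-subsets $\{w_1<\dots<w_T\}$ by the table of all values
$$g\big((j_1,w_{i_1}),\dots,(j_t,w_{i_t})\big),$$
where $g\in\mathcal G$, $t\le T$, $j_1,\dots,j_t\in[d]$, and $(i_1,\dots,i_t)$ is a permutation of $[t]$. There are finitely many colors, so Ramsey's theorem gives an infinite monochromatic set $E$. Every $t$-subset of $E$ is an initial segment of a $T$-subset of $E$. Hence, on inputs with distinct positions in $E$, each $g$ depends only on the copies and on the relative order of the positions.

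Choose $M$-element sets $E_1,\dots,E_d\subset E$, each lying entirely below the next. Draw the features i.i.d. uniformly from $\bigcup_j\{j\}\times E_j$. When no point repeats, whether $\mathcal G$ covers depends only on the copies and on the relative order within each copy. The probability of a repetition tends to zero as $M\to\infty$. So $\mathcal G$ covers with probability at least $1-\delta$ in the limiting model, where the copies are i.i.d. uniform and the orders within copies are independent and uniform.

*A hard threshold.* We generate this model as follows. For each copy, keep a binary tree whose leaves represent the gaps between its points. At time $t$, choose a uniform copy and a uniform leaf of its tree, and place $x_t$ in that gap. Give the leaf two children, named first and second. An independent fair bit $\epsilon_t$ decides which child is the left gap.

The trees, with their names and splitting times, are independent of the bits. The relative order of $x^t$ is determined by the trees and $\epsilon_1,\dots,\epsilon_{t-1}$.

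Condition on the trees and choose a deepest leaf in each. Let $H$ be the sum of their depths, and let $h\in\mathcal T_d$ have its thresholds in these gaps. There are $H$ times $t$ at which an ancestor of a chosen leaf is split. At each such time, $h(x_t)$ is $\epsilon_t$ or $1-\epsilon_t$, and the trees determine which. On the other hand, $g(x^t)$ is a function of earlier bits. So each $g$ matches $h$ with conditional probability at most $2^{-H}$. A union bound gives, for every $k$,
$$1-\delta\le\Pr[H<k]+|\mathcal G|2^{-k}.\tag{4}$$

*The total depth.* Fix $\varepsilon\in(0,1)$. By Chebyshev's inequality, a given copy receives at least $T/(2d)$ points with probability at least $1-4d/T$. By Devroye's theorem, its height is therefore at least $(c-\varepsilon)\log(T/d)$ with probability $1-o(1)$, uniformly in $d$. By Markov's inequality, with probability $1-o(1)$ at least $(1-\varepsilon)d$ copies reach this height.

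Use (4) with $k=(1-\varepsilon)(c-\varepsilon)d\log(T/d)$. Since $\varepsilon$ is arbitrary,
$$\log|\mathcal G|\ge(c\log2-o(1))\,d\log(T/d).$$
For the regret, apply the converse in Lemma 1 with $\delta$ fixed and arbitrarily close to $1$. ∎

Combining Theorems 1 and 3 with Example 1 gives the following.

**Corollary 1.** *Consider unknown i.i.d. features, fixed $\delta$, and $T/d\to\infty$. Over all classes of VC-dimension $d=1$, and over all majority-closed classes of any VC-dimension $d$, the worst case log covering number and regret are $(\gamma+o(1))d\log(T/d)$. Over all classes of VC-dimension $d$, they lie between $(\gamma-o(1))d\log(T/d)$ and $(2\gamma+o(1))d\log(T/d)$.*

The same class shows that Theorem 2 is tight in all of its parameters. The proof is in Appendix B.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for all $d,\tau,T$ and all $\delta\le1/160$,*
$$\log N_T(\mathcal T_d,\mathcal M_\tau,\delta)\ge c_0\min\Big\{T,\ \tau d\log\Big(2+\frac T{\tau d}\Big)+\tau\log\frac1\delta\Big\},$$
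$$\tilde r_T(\mathcal T_d,\mathcal M_\tau)\ge c_0\min\Big\{T,\ \tau d\log\Big(2+\frac T{\tau d}\Big)\Big\}.$$

## 5. Conclusions and Further Results

We determined the order of the stochastic sequential covering number of VC classes for hidden Markov features. For i.i.d. features we found the exact leading constant in terms of $\mathsf{Star}_2$, and the constant within a factor of two in terms of the VC-dimension. Appendix C gives the exact constant for all VC classes when the distribution is known.

We do not know whether $\gamma$ is the right constant for all VC classes when $d\ge2$. The obstacle in our proof is (3). Every pair in the random set $I$ is shattered, but $I$ itself need not be.

## Appendix A. Proof of Lemma 5

Let $Q=P^\tau$. Take a jointly measurable density, with respect to $\pi$, of the absolutely continuous part of $Q(z,\cdot)$. Let $k(z,\cdot)$ be its minimum with $1$. The total variation bound gives $\int k(z,z')\,\pi(dz')\ge3/4$ for all $z$.

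Put $\bar k(z'')=\int k(z',z'')\,\pi(dz')$. Since $ab\ge a+b-1$ on $[0,1]^2$,
$$\int k(z,z')k(z',z'')\,\pi(dz')\ge\big(\bar k(z'')-\tfrac14\big)_+ .$$
So every $Q^2(z,\cdot)$ dominates the same measure $(\bar k-\frac14)_+\,\pi$. This measure has mass at least $1/2$, because $\int\bar k\,d\pi\ge3/4$. Hence $Q^2=\frac12\nu_0+\frac12R_0$ for a probability measure $\nu_0$ and a kernel $R_0$.

Expand the fifth power of this kernel. Of the $32$ terms, all except $R_0^5$ contain $\nu_0$ and so do not depend on the starting state. Let $\nu$ be the average of these $31$ terms, and let $R=R_0^5$. ∎

## Appendix B. Proof of Theorem 4

We place pieces of the classical bisection sequence for thresholds along the runs of a chain.

Let $\omega_{j,k}$, for $j\in[d]$ and $k\ge1$, be independent fair bits. Put
$$a_j=\sum_k\omega_{j,k}2^{-k},\qquad f_\omega(j,k)=\Big(j,\ 2^{-k}+\sum_{l<k}\omega_{j,l}2^{-l}\Big).$$
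Almost surely, $h_a(f_\omega(j,k))=\omega_{j,k}$ for all $j,k$.

Let $\nu$ be the law of $(j,TU)$, where $j\in[d]$ and $U\in[M]$ are independent and uniform, and $M$ is large. The chain starts from $\nu$ and is independent of $\omega$. With probability $p=1-4^{-1/\tau}$ it restarts from $\nu$. Otherwise it moves from $(j,k)$ to $(j,k+1)$. A restart occurs within $\tau$ steps with probability $3/4$. So for each $\omega$, the features $f_\omega(Z_t)$ have a law in $\mathcal M_\tau$. Concavity gives $p\ge3/(4\tau)$.

Call a time $t\le T$ a *record* if its index $k$ exceeds all earlier indices in its copy. Condition on the chain. At a record, the label is a fair bit independent of $x^t$ and of all earlier labels. So if there are at least $K$ records, a fixed $g$ matches $h_a$ with probability at most $2^{-K}$.

Suppose there are at least $K$ records with probability at least $2\delta$. Averaging the failure probability of a cover $\mathcal G$ over $\omega$ gives $\delta\ge2\delta(1-|\mathcal G|2^{-K})$, so $|\mathcal G|\ge2^{K-1}$. Every cover also has at least two members. Therefore
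$$\log_2N_T\ge K/2.\tag{5}$$

*The confidence term.* The first $K\le T$ times are all records if no restart occurs between them. This has probability $4^{-(K-1)/\tau}$. So (5) holds with
$$K=\min\big\{T,\ 1+\lfloor\tau\log_4(1/(2\delta))\rfloor\big\}.$$

*The dimension term.* Assume first that $T\ge64d\tau$. Let $n=\lfloor T/(64d\tau)\rfloor$ and $L=\sum_{i\le n}1/i$. Continue the chain indefinitely and cut it into runs at the restarts.

Fix a copy and consider its first $n$ runs. Call a run *good* if it has length at least $\tau$ and its value of $U$ is the largest so far in that copy. Break ties using independent continuous variables, and take $M$ so large that a tie among these runs has probability at most $1/240$.

Record events of a uniform permutation are independent, and the $i$th has probability $1/i$. Independently of these, each run has length at least $\tau$ with probability at least $1/4$. So the number of good runs is a sum of independent indicators with mean $\mu\ge L/4\ge1/4$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $\frac14\cdot\frac{\mu}{\mu+1}\ge\frac1{20}$.

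By Wald's identity, the $n$th run of this copy ends at expected time $nd/p\le T/48$. If it ends by time $T$ and there are no ties, every time in a good run is a record. So the copy has at least $\tau L/8$ records with probability at least
$$\tfrac1{20}-\tfrac1{48}-\tfrac1{240}=\tfrac1{40}.$$
The fraction of such copies lies in $[0,1]$ and has mean at least $1/40$. It is therefore at least $1/80$ with probability at least $1/80\ge2\delta$. Hence (5) holds with
$$K=\frac{d\tau L}{640}=\Omega\Big(d\tau\log\Big(2+\frac T{d\tau}\Big)\Big).$$

If $64\le T<64d\tau$, put $\tau'=\min\{\tau,\lfloor T/64\rfloor\}$ and $d'=\lfloor T/(64\tau')\rfloor$. Then $1\le d'\le d$ and $T/128\le d'\tau'\le T/64$. The construction with parameters $d',\tau'$ gives $\log N_T=\Omega(T)$. If $T<64$, the bound $N_T\ge2$ suffices.

Taking the larger of the confidence and dimension terms proves the covering bound. The regret bound follows from Lemma 1 with $\delta=1/160$, together with the trivial bound $\tilde r_T\ge\log2$. ∎

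## Appendix C. The Distribution Non-blind Case

**Theorem 5.** *Fix $\delta\in(0,1)$ and let $T/d\to\infty$. The suprema of $\log N_T(\mathcal H,\{\nu^T\},\delta)$ and of $\tilde r_T(\mathcal H,\{\nu^T\})$, over all laws $\nu$ and all classes of VC-dimension at most $d$, are both $(1+o(1))\,d\log(T/d)$.*

Simulated features are a standard tool when the law is known; see, for example, Voitovych et al. (2026). To keep the leading constant, we combine them with a moment of slowly growing order.

*Proof.* For the lower bound, take the indicators of sets of at most $d$ points and a nonatomic $\nu$, as in Wu and Szpankowski (2026). Almost surely $|V_T|\ge\binom Td\ge(T/d)^d$. This bounds both the covering number and $\Lambda$ from below.

For the upper bound, let $\lambda=\sqrt{\log(T/d)}$ and $M=\lceil2^{2+\lambda}T\rceil$. Consider $M$ auxiliary points drawn independently from $\nu$. For $v\in V_t$, let $F_t(v)$ be the expected number of labelings of these points that are jointly realizable with $v$. The expectation is over the auxiliary points only. Then $1\le F_t(v)\le(eM/d)^d$. Let $q$ assign to the extensions of a realizable history probabilities proportional to $F_t$.

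For $u\in V_{t-1}$, define $\eta_u$ by
$$\sum_{v\text{ extending }u}F_t(v)=(1+\eta_u)F_{t-1}(u).$$
Then $\eta_uF_{t-1}(u)$ is the expected number of auxiliary labelings compatible with $u$ and with both labels of $x_t$. In particular $0\le\eta_u\le1$.

Fix $x^{t-1}$ and $u$. Consider the one-inclusion graph, on $x_t$ and the auxiliary points, of the subclass consistent with $u$. It has at most $d$ times as many edges as vertices (Haussler et al., 1994). Its expected number of vertices is at most $2F_{t-1}(u)$. By the symmetry of the $M+1$ points, its expected number of edges is $(M+1)F_{t-1}(u)\,\mathbb E_{x_t}\eta_u$. Hence $\mathbb E_{x_t}\eta_u\le2d/M$, and convexity gives
$$\mathbb E_{x_t}(1+\eta_u)^{1+\lambda}\le1+2^{1+\lambda}\,\mathbb E_{x_t}\eta_u\le1+d/T.$$

Let $\Phi_t=\sum_{v\in V_t}F_t(v)^{1+\lambda}q(v)^{-\lambda}$. By the definition of $q$,
$$\Phi_t=\sum_{u\in V_{t-1}}(1+\eta_u)^{1+\lambda}F_{t-1}(u)^{1+\lambda}q(u)^{-\lambda}.$$
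So $\mathbb E\Phi_t\le(1+d/T)\,\mathbb E\Phi_{t-1}$, and
$$\mathbb E\Lambda^\lambda\le\mathbb E\Phi_T\le e^d(eM/d)^{d(1+\lambda)}.$$
Lemma 1 now applies with $\log A=d\log(T/d)+O\big(d\sqrt{\log(T/d)}\big)$. ∎
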